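# Existence Thresholds for Generalized Riesz Regression under Incompatible Loss and Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Riesz regression fits the Riesz representer by minimizing an empirical Bregman divergence. If the loss and link functions are compatible, the fit balances the covariates. We ask whether the estimator exists when they are not. We study average treatment effect estimation with $n$ observations, $p=o(n)$ Gaussian covariates, and a correctly specified propensity score with signal strength $\rho$. Under the logistic link, the compatible loss is consistent throughout this range. Basu's power loss with exponent $\omega>0$, which includes ordinary Riesz regression, instead has two sharp thresholds. Its global minimizer is consistent for $p<c_\omega\log n$ and does not exist for $p>c_\omega\log n$, even in a randomized experiment. For the squared loss, $c_1\approx3.06$. A consistent local minimizer survives as long as $\log(n/p)>\omega\rho\sqrt{2\log n}$. Beyond this second threshold, the objective has no local minimizer anywhere. For general pairs, we show that the function whose linearity yields covariate balancing also determines the sample size. If it grows as a power $q$, consistency requires $n$ of order $p^{\max(1,q/2)}$, and we identify the critical constant for $q>2$.

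## 1 Introduction

Debiased estimators of causal parameters weight regression residuals by the Riesz representer of the target functional. Riesz regression estimates this weight by least squares (Chernozhukov et al., 2021). Building on density ratio fitting (Sugiyama et al., 2012), Kato (2026) and Hines & Miles (2025) replace the squared loss with a general Bregman divergence. The user of this generalized Riesz regression chooses a loss function and a link function.

Kato (2026) shows that compatible choices yield automatic covariate balancing. For the average treatment effect (ATE) with a logistic propensity model, the compatible loss is the unnormalized Kullback–Leibler (UKL) divergence. Appendix K of that paper shows that the squared (SQ) loss and Basu's power (BP) loss do not balance under this link. These losses nevertheless identify the true representer, and the squared loss with a logistic link appears in that paper's experiments. This suggests that covariate balance is all that an incompatible pair gives up.

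This study shows that an incompatible pair can also give up the existence of the estimator. We determine how many covariates a loss–link pair tolerates.

- **Global minimizers.** Under the logistic link, SQ- and BP-Riesz regression need a sample size exponential in $p$. We find the exact exponent (Theorem 3.2).
- **Local minimizers.** Local optimization tolerates far more covariates, but it has its own sharp threshold at $p=n^{1-o(1)}$. Past it, no local minimizer exists in $\mathbb R^p$, although $p/n\to0$ and the population objective has a unique stationary point (Theorem 3.3).
- **General pairs.** Pairs between the compatible and exponential cases have polynomial thresholds, whose exponents and constants we identify (Theorem 4.1).

Section 2 gives the setup. Sections 3 and 4 state the results, and Section 5 discusses their use in choosing a loss. The proofs are in the appendices.

The closest existence result is the phase transition of Candès & Sur (2020) for logistic maximum likelihood, a convex problem whose threshold is proportional to $n$. Kato & Teshima (2021) observe that empirical Bregman objectives can diverge over flexible models. In phase retrieval, Liu et al. (2024) show that one extreme observation can create negative curvature near the truth. We use that idea, but excluding every local minimizer requires controlling all stationary points simultaneously. To our knowledge, none of our three thresholds was previously known. Appendix A gives further comparisons.

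## 2 Setup

### 2.1 Riesz Representer Model

We observe $n$ independent copies of $(D,Z)$, where $D\in\{0,1\}$ is a treatment and $Z\in\mathbb R^p$ is a covariate vector. Outcomes do not enter the fitting problem. Let $F$ be a continuously differentiable distribution function with $F'>0$ and $F(-s)=1-F(s)$. The propensity model $F(\beta^\top Z)$ induces the Riesz representer model
$$\alpha_\beta(D,Z):=\frac{D}{F(\beta^\top Z)}-\frac{1-D}{F(-\beta^\top Z)}.$$

**Assumption 2.1.** *We have $Z\sim N(0,I_p)$ and $\Pr(D=1\mid Z)=F(\beta_0^\top Z)$, where $\rho:=\|\beta_0\|$ does not depend on $n$. Moreover, $p/n\to0$.*

A linear change of parameter extends the results to any nonsingular covariance matrix.

### 2.2 Bregman Objective

Let $g(\alpha)=G(|\alpha|)$, where $G$ is continuous on $[1,\infty)$ and has a continuous positive second derivative on $(1,\infty)$. With $\alpha_i:=\alpha_\beta(D_i,Z_i)$, generalized Riesz regression minimizes
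$$L_n(\beta):=\frac1n\sum_{i=1}^n\Big(-g(\alpha_i)+\alpha_i\,\partial g(\alpha_i)-\partial g\big(\alpha_\beta(1,Z_i)\big)+\partial g\big(\alpha_\beta(0,Z_i)\big)\Big).$$
Put $V_i:=(2D_i-1)Z_i$, and call $s_i:=\beta^\top V_i$ the margin of unit $i$. Then $L_n(\beta)=n^{-1}\sum_i\ell(s_i)$, where
$$\ell(s)=\Big[(x-1)G'(x)-G(x)\Big]_{x=1/F(s)}-\Gamma(s),\qquad \Gamma(s):=G'\big(1/F(-s)\big).\tag{1}$$
We have $\partial g(\alpha_\beta(1,Z))=\Gamma(-\beta^\top Z)$ and $\partial g(\alpha_\beta(0,Z))=-\Gamma(\beta^\top Z)$. Up to scale, the balancing condition in Corollary 4.2 of Kato (2026) therefore says that $\Gamma$ is linear. We call such a pair *compatible*.

Differentiating (1) gives $\ell'(s)=-F(-s)\varpi(s)$, where
$$\varpi(s):=F'(s)\left(\frac{G''(1/F(s))}{F(s)^3}+\frac{G''(1/F(-s))}{F(-s)^3}\right)$$
is even and positive. With $u=\beta^\top Z$ and $u_0=\beta_0^\top Z$, it follows that
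$$\frac{\partial}{\partial u}\mathbb E\big[\ell\big((2D-1)u\big)\mid Z\big]=\varpi(u)\big(F(u)-F(u_0)\big).\tag{2}$$
Thus the population objective $L(\beta):=\mathbb E[\ell(\beta^\top V)]$, when finite, is uniquely minimized at $\beta_0$ for every pair.

### 2.3 Examples

**BP- and SQ-Riesz regression.** For $\omega>0$, take $G(1+x)=(x^{1+\omega}-x)/\omega-x$. Under the logistic link $F(s)=1/(1+e^{-s})$, dividing (1) by $1+\omega$ gives
$$\ell(s)=\frac{e^{-(1+\omega)s}}{1+\omega}-\frac{e^{\omega s}-1}{\omega}.\tag{3}$$
Adding an affine function to $G$ changes $\ell$ by a constant. Hence $\omega=1$ is ordinary Riesz regression, for which $g(\alpha)=\alpha^2$.

**UKL-Riesz regression.** The choice $G(1+x)=x\log x-x$ gives $\Gamma(s)=s$ and $\ell(s)=e^{-s}-s$. This is the tailored loss of Zhao (2019). We treat it as the case $\omega=0$ of (3).

**Notations and assumptions.** Assumption 2.1 holds throughout. We write $\kappa:=p/n$ and $\Lambda:=\log(n/p)$. "W.h.p." means with probability tending to one. Positive constants $c$ and $C$ may change from line to line, and they do not depend on $n$ or $p$.

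**Table 1:** Dimensions tolerated by generalized Riesz regression.

| Loss and link | Growth of $\Gamma(s)$ | Consistent solution | Range |
|---|---|---|---|
| UKL, logistic | $s$ | Global minimizer | $p=o(n)$ |
| BP, Student $t_\nu$, $\omega\nu\le2$ | $s^{\omega\nu}$ | Global minimizer | $p=o(n)$ |
| BP, Student $t_\nu$, $\omega\nu>2$ | $s^{\omega\nu}$ | Global minimizer | $p^{\omega\nu/2}<\mu_*n$ |
| BP, logistic | $e^{\omega s}$ | Global minimizer | $p<c_\omega\log n$ |
| BP, logistic | $e^{\omega s}$ | Local minimizer | $\log(n/p)>\omega\rho\sqrt{2\log n}$ |

## 3 Existence under the Logistic Link

In this section, $F$ is logistic and $\ell$ is given by (3).

### 3.1 UKL-Riesz Regression

The compatible pair serves as our benchmark.

**Proposition 3.1.** *If $\omega=0$, then w.h.p. $L_n$ has a unique minimizer $\widehat\beta$, and $\|\widehat\beta-\beta_0\|=O_p(\sqrt{p/n})$.*

This follows from a standard convexity argument, given in Appendix B.

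### 3.2 Global Minimizers

For $\omega>0$, let $\tau:=\omega/(1+\omega)$. Define $x_\omega>1$ and $c_\omega$ by
$$\frac{1+\log x_\omega}{x_\omega}=1-\tau^2,\qquad c_\omega:=\frac{2}{\tau^2x_\omega}.$$
The function $(1+\log x)/x$ decreases from one to zero on $(1,\infty)$, so $x_\omega$ is well defined.

**Theorem 3.2** (Threshold for global minimizers). *Let $\omega>0$ and $\rho\ge0$.*

*(i) If $\limsup p/\log n<c_\omega$, then w.h.p. $L_n$ has a unique global minimizer $\widehat\beta$, and $\|\widehat\beta-\beta_0\|=O_p(\sqrt{p/n})$.*

*(ii) If $\liminf p/\log n>c_\omega$, then w.h.p. $L_n$ is unbounded below. On the same event, it remains unbounded after adding any penalty of at most polynomial growth in $\beta$.*

We prove the theorem in Appendix C. For the squared loss, $x_1\approx2.615$ and $c_1\approx3.06$. As $\omega\to0$, we have $c_\omega\sim2/\omega^2$.

The threshold does not depend on $\rho$, so it applies even when treatment is assigned by a fair coin. Ridge and lasso penalties of any strength do not restore a global minimizer.

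**Remark** (A certificate for arbitrary designs). Let $\Phi$ be any design matrix of full column rank, possibly with an intercept, and let $H=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$. Suppose that some unit $i$ satisfies
$$\omega H_{ii}>(1+\omega)\max_{j\ne i}|H_{ij}|.$$
Choose $\beta$ so that $\Phi\beta$ is $t(2D_i-1)$ times the $i$th column of $H$. Then $s_i=tH_{ii}$ and $|s_j|=t|H_{ij}|$. By (3), $L_n\to-\infty$ as $t\to\infty$, whatever the treatments are.

### 3.3 Local Minimizers

Numerical solvers look for local minimizers, which can exist even when the objective is unbounded. Our main result determines when they do. We call $\beta$ a *second-order stationary point* if $\nabla L_n(\beta)=0$ and $\nabla^2L_n(\beta)\succeq0$. Every local minimizer is such a point.

**Theorem 3.3** (Threshold for local minimizers). *Let $\omega>0$ and $\rho>0$.*

*(i) If $\displaystyle\liminf\frac{\log(n/p)}{\sqrt{2\log n}}>\omega\rho$, then w.h.p. $L_n$ has a strict local minimizer $\widehat\beta$ with $\|\widehat\beta-\beta_0\|=O_p(\sqrt{p/n})$.*

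*(ii) If $\displaystyle\limsup\frac{\log(n/p)}{\sqrt{2\log n}}<\omega\rho$, then w.h.p. $L_n$ has no second-order stationary point in $\mathbb R^p$.*

For example, $n=p(\log p)^K$ observations are insufficient for every fixed $K>0$.

We prove the theorem in Appendix D. The following heuristic explains the constant. If a unit has margin $s^{-}$ when it is left out of the fit, its margin in the full fit approximately solves $s=s^{-}+c\,(p/n)e^{\omega s}$. This equation has no solution once $e^{\omega s^{-}}$ is much larger than $n/p$. The largest true margin is about $\rho\sqrt{2\log n}$, which gives the threshold.

**Corollary 3.4.** *Under the conditions of Theorem 3.3(ii), w.h.p. the gradient flow of $L_n$ is unbounded for Lebesgue-almost every initial value.*

## 4 General Loss and Link Functions

We now let $F$ and $G$ be general, and we consider polynomial growth of $\Gamma$.

**Assumption 4.1.** *There are $q,c_*>0$ such that $\Gamma(s)\sim c_*s^q$ as $s\to\infty$. In addition, $|\ell(s)|\le Ce^{C|s|}$.*

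Rotate the coordinates so that $\beta_0=(\rho,0,\ldots,0)$. Then $V=(T,N)$, where $N\sim N(0,I_{p-1})$ is independent of $T$, and the law of $T$ does not depend on $n$. For a standard normal $\xi$ independent of $T$, define
$$\mathcal L(x,y):=\mathbb E[\ell(xT+y\xi)],\qquad \mu_*:=\inf_{x\in\mathbb R,\;y>0}\frac{\mathcal L(x,y)-\mathcal L(\rho,0)}{c_*y^q}.$$

**Theorem 4.1** (Polynomial threshold). *Suppose that Assumption 4.1 holds and that $p^{q/2}/n\to\mu\in[0,\infty]$. If $q>2$, then $0<\mu_*<\infty$. Moreover:*

*(i) If $q\le2$ or $\mu<\mu_*$, then w.h.p. global minimizers exist, and their largest distance from $\beta_0$ is $o_p(1)$.*

*(ii) If $q>2$ and $\mu>\mu_*$, then there is $\varepsilon>0$ such that w.h.p. no global minimizer lies within distance $\varepsilon$ of $\beta_0$.*

We prove the theorem in Appendix E. The required sample size is of order $p+\Gamma(\sqrt p)$. For example, Riesz regression with a $t_7$ link needs $n$ of order $p^{7/2}$.

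## 5 Choice of Loss and Link Functions

**Compatibility has a benefit besides balance.** A compatible pair has $q=1$. Subject to the growth condition in Assumption 4.1, it is consistent whenever $p=o(n)$.

**Changing the tail of the loss suffices.** Under the logistic link, take $G''(x)=\min(1,M/x)$ for a fixed $M>1$. This divergence is the squared loss for weights up to $M$, and $\Gamma(s)\sim Ms$. By Theorem 4.1, it extends the range of consistent global minimization from $p<3.06\log n$ to $p=o(n)$. The model and the population target are unchanged.

**Boundedness assumptions matter.** The rate analysis in Section 8 of Kato (2026) assumes bounded representers, so our results do not conflict with it. They show that this assumption cannot simply be dropped, even when the model is correct and all moments of the true weights are finite.

## 6 Conclusion

A Bregman divergence can identify the Riesz representer and still fail to define an estimator. Under the logistic link, power losses lose their global minimizer at logarithmic dimension. They lose all local minimizers at a second threshold, where $p/n$ still tends to zero. Polynomial growth of $\Gamma$ gives the intermediate cases. Our sharp constants are specific to Gaussian covariates without an intercept. We have not treated the critical windows, the proportional regime, or the local threshold when $\rho=0$.

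## A Related Work

**Existence of estimators.** For convex likelihood and calibration objectives, existence is a separation or convex hull condition (Candès & Sur, 2020; Tan, 2020; Bach, 2026). Theorem 3.2 has a related geometric source: a Gaussian sample needs exponentially many points for its convex hull to reach radii of order $\sqrt p$ in typical directions (Pivovarov, 2007). The theorem locates the onset of the train-loss hacking described by Kato & Teshima (2021) in a linear-index model.

**Mismatched losses.** Identity (2) is the usual one for proper composite losses, whose convexity is studied by Reid & Williamson (2010). Auer et al. (1995) construct datasets on which a mismatched loss has exponentially many local minima. Our samples are random and correctly specified, and the minima disappear.

**Empirical landscapes.** For models with sub-Gaussian gradients, including classification with a squared error on the probability scale, Mei et al. (2018) show that $n\gtrsim p\log p$ observations reproduce the population landscape. Theorem 3.3 shows that no power of $\log p$ suffices for Riesz regression with a logistic link. Liu et al. (2024) show failure of local convexity in phase retrieval, where a minimizer always exists. Kac–Rice methods bound the expected number of local minima when $p$ is proportional to $n$ (Asgari et al., 2025; Montanari & Saeed, 2026; Maillard et al., 2026). Our local threshold lies outside that regime.

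**Techniques.** Lemma B.3 is a leave-one-out argument in the style of El Karoui et al. (2013). The scale $p^{q/2}$ is familiar from the uniform estimation of $q$th moments of linear forms (Guédon & Rudelson, 2007).

## B Preliminary

Let $P$ be the law of $V$ and $P_n$ its empirical measure. For $S\subset\{1,\ldots,n\}$, let $V_S$ and $Z_S$ be the matrices with rows $V_i$ and $Z_i$ for $i\in S$. Their rows differ only in sign. Matrix norms are operator norms.

### B.1 Standard Inequalities

We use the following results (Davidson & Szarek, 2001; Vershynin, 2018, Chapters 5, 7, and 8). Let $X$ be a $k\times p$ standard Gaussian matrix. For bounded $\mathcal U\subset\mathbb R^p$, let $\mathrm w(\mathcal U):=\mathbb E\sup_{u\in\mathcal U}\xi^\top u$, where $\xi\sim N(0,I_p)$.

- **Gaussian concentration.** An $r$-Lipschitz function of a standard Gaussian vector exceeds its mean by $rt$ with probability at most $e^{-t^2/2}$. Also, $\Pr(\|X\|>\sqrt k+\sqrt p+t)\le e^{-t^2/2}$.
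- **Sudakov–Fernique.** A $2$-Lipschitz image of $\mathcal U$ has width at most $2\mathrm w(\mathcal U)$.
- **Chevet.** If $\|u\|\le r$ on $\mathcal U$, then $\mathbb E\sup_{u\in\mathcal U}\|Xu\|\le C(\mathrm w(\mathcal U)+r\sqrt k)$.

We also use the relative deviation bound of Boucheron et al. (2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathcal S$, put $\epsilon=n^{-1}\log(4\mathcal S(2n)/\eta)$. With probability at least $1-2\eta$, every set in the class satisfies $P-P_n\le2\sqrt{\epsilon P}$ and $P_n-P\le2\sqrt{\epsilon P_n}$.

The density of $V$ at $z$ is $2F(\beta_0^\top z)$ times the standard Gaussian density. Hence, for unit vectors $v$ and $y\ge0$,
$$\psi(y):=ce^{-y^2/2-Cy}\le P(v^\top V\ge y)\le e^{-y^2/2}.\tag{4}$$
The upper bound holds for every link. The lower bound is for the logistic link and follows from $2F(s)\ge e^{-|s|}$.

**Lemma B.1.** *(a) W.h.p., every nonempty $S$ with $|S|=k$ satisfies*
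$$\|V_S\|\le\sqrt p+\sqrt{2\log n}+\sqrt k\big(3+\sqrt{2\log(n/k)}\big).$$
*In particular, $\|V_S\|^2\le C(p+k\log(en/k))$.*

*(b) W.h.p., every half-space satisfies $P_n\le2P+C\kappa\Lambda$ and $P\le2P_n+C\kappa\Lambda$.*

*(c) Fix $R$ and a continuous $f:\mathbb R^2\to\mathbb R$. If $f$ has compact support, then $(P_n-P)f(u^\top V,v^\top V)=o_p(1)$ uniformly over $\|u\|,\|v\|\le R$. If instead $f\ge0$ has at most exponential growth, this difference is uniformly at least $-o_p(1)$. Both statements hold uniformly over deletions of at most $p$ terms from the empirical sum.*

*Proof.* For (a), apply the norm bound to $Z_S$ with $t^2/2=k\log(e^2n/k)+\log n$. Since $\binom nk\le(en/k)^k$, the total failure probability is at most $1/n$.

For (b), half-spaces have VC dimension $p+1$. Apply Sauer's lemma and the relative deviation bound with $\eta=\kappa$.

For (c), approximate a compactly supported $f$ uniformly by a Lipschitz function. Apply Hoeffding's inequality on an $\varepsilon$-net of the pairs $(u,v)$, which has $e^{O(p)}$ elements. By (a), the discretization error is $O(\varepsilon)$. Deletions change the average by at most $\kappa\|f\|_\infty$. For nonnegative $f$, multiply by a cutoff function. By (4), the discarded part has uniformly small expectation. ∎

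### B.2 Truncated Objective

From here through Appendix D, the link is logistic. Put
$$a(s):=e^{-(1+\omega)s},\qquad b(s):=e^{\omega s},\qquad w:=a+b.$$
Then $\ell'=-w$ and $\ell''=(1+\omega)a-\omega b$. We write $a_i$, $b_i$, and $w_i$ for their values at $s_i$.

The right side of (2) equals
$$2\cosh\big((\omega+\tfrac12)u\big)\,\frac{\sinh((u-u_0)/2)}{\cosh(u_0/2)}.$$
Since $\mathbb E[ZZ^\top/\cosh(u_0/2)]\succeq c_0I$ for some $c_0>0$, we obtain
$$\langle\nabla L(\beta),\beta-\beta_0\rangle\ge c_0\|\beta-\beta_0\|^2,\qquad\nabla^2L(\beta_0)\succeq I.\tag{5}$$
Because $\nabla L(\beta_0)=0$, we also have
$$\mathbb E\|\nabla L_n(\beta_0)\|^2=n^{-1}\mathbb E\big[w(\beta_0^\top V)^2\|V\|^2\big]\le C\kappa.\tag{6}$$

Fix $\delta\in(0,1)$, and set
$$h:=(1-\delta)\Lambda/\omega,\qquad \bar b(s):=b(\min(s,h))\le\kappa^{\delta-1}.$$
Define $\bar\ell$ by $\bar\ell=\ell$ on $(-\infty,h]$ and $\bar\ell'=-a-\bar b$. For $\omega=0$, we do not truncate. Let
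$$\bar L_n^{-K}(\beta):=\frac1n\sum_{i\notin K}\bar\ell(\beta^\top V_i),\qquad \bar L_n:=\bar L_n^{-\emptyset},\qquad\mathbb B_r:=\{\beta:\|\beta-\beta_0\|\le r\}.$$

**Lemma B.2.** *Fix $R\ge\rho+1$.*

*(a) For $j=0,1,2$, uniformly over $\|\beta\|\le R$ and $\|v\|\le1$,*
$$P_n\big[\bar b(\beta^\top V)(v^\top V)^j\big]=P\big[b(\beta^\top V)(v^\top V)^j\big]+o_p(1).$$

*(b) Uniformly over $\|\beta\|\le R$, we have $\langle\nabla\bar L_n(\beta),\beta-\beta_0\rangle\ge c_0\|\beta-\beta_0\|^2-o_p(1)$.*

*(c) There is $r_0\in(0,1)$ such that w.h.p. $\bar L_n^{-K}$ is $\frac12$-strongly convex on $\mathbb B_{r_0}$ for all $|K|\le p$.*

*Proof.* (a) Let $d_i=\max(|s_i|/R,|v^\top V_i|)$. By (4) and Lemma B.1(b), the fraction of units with $d_i>y$ is at most $8e^{-y^2/2}+C\kappa\Lambda$. Lemma B.1(a) then gives
$$\frac1n\sum_{d_i>y}\big(1+(v^\top V_i)^2\big)\le C\big(e^{-y^2/4}+\kappa\Lambda^2\big).$$
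For $\omega>0$, sum this bound over the layers $y<d_i\le y+1$ from a fixed integer $M$ up to $h/R$, and treat $d_i>h/R$ as a single layer. We obtain
$$\frac1n\sum_{d_i>M}\bar b(s_i)\big(1+(v^\top V_i)^2\big)\le C\sum_{y\ge M}e^{\omega Ry-y^2/4}+C\kappa^\delta\Lambda^2.$$
For $\omega=0$, this bound is immediate. The right side vanishes as $n\to\infty$ and then $M\to\infty$. The population tail also vanishes, and Lemma B.1(c) handles the remaining part.

(b) With $s=\beta^\top V$ and $s^0=\beta_0^\top V$, the inner product equals
$$P_n[a(s)(s^0-s)]-P_n[\bar b(s)(s-s^0)].$$
The function $a(s)(s^0-s)+a(s^0)$ is nonnegative because $xe^{-(1+\omega)x}\le1$. Apply Lemma B.1(c) to this function, the law of large numbers to $a(s^0)$, and part (a) to the second term. Then use (5).

(c) Almost everywhere, $\bar\ell''\ge(1+\omega)a-\omega\bar b$. By Lemma B.1(c) and part (a), the second derivative of $\bar L_n^{-K}$ in a unit direction $v$ is uniformly at least $v^\top\nabla^2L(\beta)v-o_p(1)$. Since $\ell'''$ has exponential growth, (4) and (5) give $v^\top\nabla^2L(\beta)v\ge1-C\|\beta-\beta_0\|$. Choose $r_0$ small. ∎

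Fix $r\in(0,r_0]$, and let $\bar\beta$ minimize $\bar L_n$ on $\mathbb B_r$. On the event of Lemma B.2(c),
$$\|\bar\beta-\beta\|\le2\|\nabla\bar L_n(\beta)\|\qquad\text{for every }\beta\in\mathbb B_r.\tag{7}$$

*Proof of Proposition 3.1.* By (6) and (7), $\|\bar\beta-\beta_0\|=O_p(\sqrt\kappa)$. Thus $\bar\beta$ is w.h.p. an interior strict local minimizer of the convex function $L_n$. It is therefore the unique global minimizer. ∎

**Lemma B.3.** *There is an event $\mathcal E$ that holds w.h.p. such that, for large $n$ and all $y\ge1$,*
$$\mathbb E\big[\#\{i:\bar\beta^\top V_i>y\}\,1_{\mathcal E}\big]\le n\exp\left(-\frac{(y-1)^2}{2(\rho+r)^2}\right).$$

*Proof.* Let $\mathcal E$ be the event of Lemmas B.1(a) and B.2(c). Let $\bar\beta^{-i}$ minimize $\bar L_n^{-\{i\}}$ on $\mathbb B_r$ if that function is strongly convex there, and put $\bar\beta^{-i}=\beta_0$ otherwise. This vector is independent of $V_i$ and has norm at most $\rho+r$.

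Write $\Delta=\bar\beta-\bar\beta^{-i}$. On $\mathcal E$, the two first-order conditions give
$$\tfrac12\|\Delta\|^2\le n^{-1}(a+\bar b)(\bar\beta^\top V_i)\,V_i^\top\Delta.$$
If $\bar\beta^\top V_i>0$, then $(a+\bar b)(\bar\beta^\top V_i)\le2\kappa^{\delta-1}$. Therefore
$$V_i^\top\Delta\le4\kappa^{\delta-1}\|V_i\|^2/n\le C\kappa^\delta(1+p^{-1}\log n)\to0.$$
So $\bar\beta^\top V_i>y$ implies $V_i^\top\bar\beta^{-i}>y-1$. Apply (4) and sum over $i$. ∎

## C Proof of Theorem 3.2

### C.1 Comparison of Positive and Negative Margins

Write $\beta=tv$ with $t\ge0$ and $\|v\|=1$. Put $y_i=v^\top V_i$ and $A:=n^{-1}\sum_{y_i\le-1}a_i$.

**Lemma C.1.** *Let $U_n>0$ satisfy $\limsup\tau U_n/\sqrt{2\Lambda}<1$. W.h.p., for every $v$,*
$$A\ge ce^{(1+\omega)t}\quad(t\ge0),\qquad\frac1n\sum_{y_i\le U_n}b_i(1+y_i^+)\le Ce^{-ct}A\quad(t\ge1).$$

*Proof.* Choose $\tau'\in(\tau,1)$ with $\limsup\tau'U_n/\sqrt{2\Lambda}<1$. Then $\psi(\tau'U_n)/(\kappa\Lambda)\to\infty$. Choose a constant $y_0\ge1/\tau'$ such that $\psi(\tau'y)\ge8e^{-y^2/2}$ for all $y\ge y_0$. By (4) and Lemma B.1(b),
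$$\#\{i:y_i\ge y\}\le\#\{j:y_j\le-\tau'y\}\qquad(y_0\le y\le U_n).$$
Proceeding in decreasing order, we can thus match each unit with $y_i\in[y_0,U_n]$ to a distinct unit with $y_j\le-\tau'y_i\le-1$. Let $\gamma=(1+\omega)\tau'-\omega>0$. For $t\ge1$, each matched pair satisfies
$$b_i(1+y_i)\le(1+y_i)e^{-\gamma ty_i}a_j\le Ce^{-\gamma t/2}a_j.$$

The units with $y_i<y_0$ contribute at most $(1+y_0)e^{\omega y_0t}$ to the average. A fixed positive fraction of units have $y_j\le-\tau'y_0$, so $A\ge ce^{(1+\omega)\tau'y_0t}$. Both claims follow. ∎

### C.2 Proof of the Theorem

Let $I(x)=x-1-\log x$. For $\vartheta>0$, put $x(\vartheta)=2/(\tau^2\vartheta)$. When $x(\vartheta)>1$, the definition of $c_\omega$ shows that $\vartheta I(x(\vartheta))-2$ has the sign of $c_\omega-\vartheta$. For fixed $x>1$, Cramér's theorem gives
$$\Pr(\chi_k^2\ge kx)=e^{-k(I(x)/2+o(1))}.\tag{8}$$

**Part (i).** Choose $\vartheta<c_\omega$ with $p\le k:=\lceil\vartheta\log n\rceil$ eventually. By continuity, there is $x\in(1,x(\vartheta))$ with $\vartheta I(x)>2$. By (8) and a union bound, w.h.p. $\max_i\|V_i\|\le U_n:=\sqrt{kx}$. Moreover,
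$$\tau U_n/\sqrt{2\Lambda}\to\tau\sqrt{\vartheta x/2}<1.$$
Hence the sum in Lemma C.1 covers every unit. For a large constant $R\ge\rho+1$ and all $t\ge R$,
$$L_n(tv)\ge\Big(\frac1{1+\omega}-Ce^{-ct}\Big)A>\frac1{1+\omega}=L_n(0).$$
Global minimizers therefore exist and have norm less than $R$.

On the ball of radius $R$, all margins are $O(\sqrt{\log n})$, whereas $h$ is of order $\log n$. Thus $L_n=\bar L_n$ there. Lemma B.2(b) places all stationary points of that ball in $\mathbb B_{r_0}$. Lemma B.2(c) gives uniqueness, and (6) and (7) give the rate.

**Part (ii).** Choose $\vartheta>c_\omega$ with $x(\vartheta)>1$ and $p\ge k:=\lfloor\vartheta\log n\rfloor$ eventually. Choose $x>x(\vartheta)$ with $\vartheta I(x)<2$. By (8) and independence, w.h.p. the longest vector $V_{i_*}$ has norm at least $\sqrt{kx}$.

Let $v=V_{i_*}/\|V_{i_*}\|$. Given all the norms and $Z_{i_*}$, the directions of the other $Z_j$ are independent and uniform. Hence $\max_{j\ne i_*}|v^\top V_j|$ has the law of $\max_{j\ne i_*}|Z_{j1}|$, which is at most $\sqrt{2\log n}$ w.h.p. Then
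$$L_n(tv)\le e^{(1+\omega)t\sqrt{2\log n}}+\frac1\omega-\frac{e^{\omega t\sqrt{kx}}}{\omega n}.$$
Since $\vartheta x>2/\tau^2$, the last exponential has the larger rate for large $n$. Thus $L_n(tv)\to-\infty$ exponentially fast as $t\to\infty$, which dominates any polynomial penalty. ∎

## D Proof of Theorem 3.3

### D.1 Existence

Under the condition in part (i), choose $\delta$, $r$, and $\eta>0$ so small that eventually
$$h-2\ge(1+\eta)(\rho+r)\sqrt{2\log n}.$$
By (4) and Lemma B.3, w.h.p. all margins at $\beta_0$ and at $\bar\beta$ are at most $h-1$. Thus $L_n=\bar L_n$ near both points. By (6) and (7), $\|\bar\beta-\beta_0\|=O_p(\sqrt\kappa)$. Hence $\bar\beta$ is w.h.p. interior to $\mathbb B_r$, and it is a strict local minimizer of $L_n$. ∎

### D.2 Consequences of the Second-Order Condition

For the rest of this appendix, assume $p\ge\sqrt n$, which holds eventually in part (ii). Put $m:=\lceil3\log n\rceil$ and $W:=n^{-1}\sum_iw_i$. Note that $W\ge1$.

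**Lemma D.1.** *W.h.p., at every second-order stationary point, the average of the $m$ largest $b_i$ is at most $CW/\kappa$. Consequently, every set $S$ satisfies*
$$\Big(\sum_{i\in S}b_i^2\Big)^{1/2}\le CW\big(\sqrt{|S|}+m\big)/\kappa.\tag{9}$$

*Proof.* Let $\xi_{ij}=(Z_i^\top Z_j)^2/\|Z_i\|^2$, which is unchanged if $Z$ is replaced by $V$. W.h.p., $\|Z_i\|^2\ge p/2$ for all $i$, and $\xi_{ij}\le6\log n$ for all $i\ne j$. On this event, the Gram matrix of any $m$ of the vectors $Z_i/\|Z_i\|$ has norm at most $1+m\sqrt{12\log n/p}\le2$.

Fix $S$ of size $m$, and condition on a value of $Z_S$ with this Gram bound. The variables $\xi_{Sj}:=m^{-1}\sum_{i\in S}\xi_{ij}$, for $j\notin S$, are independent. Each is stochastically dominated by $(2/m)\chi_m^2$, so it exceeds $10$ with probability at most $e^{-m}$. Take a union bound over $S$ and over sets of $m$ indices $j$, which costs at most $n^{2m}e^{-m^2}\to0$. Thus, w.h.p., every $S$ of size $m$ has fewer than $m$ indices $j\notin S$ with $\xi_{Sj}>10$.

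At a stationary point, $\sum_iw_iV_i=0$. Taking the inner product with $V_j/\|V_j\|$ gives
$$\max_jw_j\le nW\sqrt{12\log n/p}.$$
The second-order condition in the direction $V_i$ reads $\sum_j\ell''(s_j)\xi_{ij}\ge0$, where $\xi_{ii}\ge p/2$. We always have $\ell''(s_j)\le(1+\omega)w_j$. If $b_i\ge2(1+\omega)/\omega$, then $a_i\le1$ and $\ell''(s_i)\le-\omega b_i/2$. It follows that every $i$ satisfies
$$b_i\le C+\frac Cp\sum_{j\ne i}w_j\xi_{ij}.$$
Average this inequality over the set $S$ of the $m$ largest $b_i$. Treat separately the at most $2m$ indices $j$ that lie in $S$ or have $\xi_{Sj}>10$. This gives
$$\frac1m\sum_{i\in S}b_i\le C+\frac Cp\Big(10nW+12m\log n\,\max_jw_j\Big)\le\frac{CW}\kappa.$$
The $m$ largest values have sum at most $CWm/\kappa$, and every other value is at most $CW/\kappa$. This proves (9). ∎

**Lemma D.2** (Localization). *For each fixed $r>0$, w.h.p. every second-order stationary point $\beta\in\mathbb R^p$ satisfies*
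$$\beta\in\mathbb B_r,\qquad W\le C,\qquad\|V_S\|\le C\sqrt p\quad\text{for }S=\{i:s_i>h\}.$$

*Proof.* We use the notation of Lemma C.1. Choose $\eta>0$ with $\tau(1+\eta)<1$, and put $U_n=(1+\eta)\sqrt{2\Lambda}$ and $E=\{i:y_i>U_n\}$.

If $E$ contained $k=\lceil2p/(\eta^2\Lambda)\rceil$ units, Lemma B.1(a) applied to those units would give $U_n\le(1+\eta/2+o(1))\sqrt{2\Lambda}$, a contradiction. Hence $|E|\le Cp/\Lambda$ and $\|V_E\|\le C\sqrt p$. By (9) and the Cauchy–Schwarz inequality,
$$\sup_{\|u\|=1}\frac1n\sum_{i\in E}b_i|u^\top V_i|\le CW\big(\Lambda^{-1/2}+m/\sqrt p\big)=o(1)\,W.\tag{10}$$

Let $Q=n^{-1}\sum_ib_i(1+y_i^+)$, and let $Q_0$ be the part of this sum outside $E$. Stationarity gives $\sum_iw_iy_i=0$, and $w_i\le2b_i$ when $y_i\ge0$. Therefore $A\le2Q$. The first bound in Lemma C.1 then yields
$$W\le Q+A+e^{(1+\omega)t}\le CQ.$$
By (10), $Q-Q_0=o(1)Q$, so $Q\le2Q_0$.

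If $t\ge1$, the second bound in Lemma C.1 gives $Q\le Ce^{-ct}A\le Ce^{-ct}Q$. Since $Q>0$, we conclude that $t\le R$ for a constant $R$. Outside $E$, the margins are then at most $RU_n$, which is less than $h$ for large $n$. Hence $S\subset E$, which gives the bound on $\|V_S\|$. Lemma B.2(a) gives $Q_0\le C$, and thus $W\le C$.

Finally, $\nabla\bar L_n(\beta)=n^{-1}\sum_{i\in S}(b_i-\bar b(s_i))V_i$ has norm $o(1)$ by (10). Lemma B.2(b) gives $\beta\in\mathbb B_r$. ∎

### D.3 Nonexistence

Lemmas D.1 and D.2 force almost all units with very large true margins to have much smaller fitted margins. We show that this is impossible. Deleting a group of such units leaves their margins close to the true ones, and restoring the group can only raise a weighted average of those margins.

Put $\sigma:=\Lambda/\omega$ and $y_*:=\sigma/\rho\to\infty$. Under the condition in part (ii), we can fix $\delta\in(0,1/40]$ such that
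$$\limsup(1+4\delta)y_*/\sqrt{2\log n}<1.$$
Then $h=(1-\delta)\sigma$. Set $r=\min(r_0,\delta\rho/4)$, and define
$$k_0:=ne^{-(1-4\delta)^2y_*^2/2},\qquad k_1:=\big\lceil ne^{-(1+4\delta)^2y_*^2/2}\big\rceil.$$
Both exceed a positive power of $n$. Since $p=ne^{-\omega\rho y_*}$ and $(1-4\delta)^2>(1+4\delta)^2/2$,
$$k_1\le p,\qquad \frac{k_0y_*^2}{p}\to0,\qquad \frac{k_0^2}{pk_1}\to0.\tag{11}$$

All the high-probability events below are defined without reference to a stationary point. On their intersection, suppose that $\beta$ is a second-order stationary point. Put $S=\{i:s_i>h\}$ and $f_i=b_i-\bar b(s_i)$. Then $0\le f_i\le b_i$, and $f$ is supported on $S$.

**Step 1: Few margins exceed the truncation level.** Apply Lemma B.3 with $y=(1-2\delta)\sigma$. Eventually $(y-1)/(\rho+r)\ge(1-3\delta)y_*$. By Markov's inequality, w.h.p. at most $k_0$ units have $\bar\beta^\top V_i>(1-2\delta)\sigma$. Hence at least $|S|-k_0$ coordinates of $V_S(\beta-\bar\beta)$ exceed $\delta\sigma$.

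On the other hand, $\nabla\bar L_n(\beta)=n^{-1}\sum_if_iV_i$. By (7), (9), and Lemma D.2,
$$\|V_S(\beta-\bar\beta)\|\le\frac2n\|V_S\|^2\|f\|\le C\big(\sqrt{|S|}+m\big).$$
Thus $(|S|-k_0)\delta^2\sigma^2\le C(|S|+m^2)$. Since $\sigma\to\infty$, this gives $|S|\le3k_0$. By (9), for a constant $C_1$, the vector $f$ lies in the deterministic set
$$\mathcal F:=\big\{f\in\mathbb R^n:\ |\operatorname{supp}f|\le3k_0,\ \|f\|\le C_1\sqrt{k_0}/\kappa\big\}.$$

**Step 2: Selecting a group of units.** Write $s_i^0=\beta_0^\top V_i$. By (4) and Chebyshev's inequality, w.h.p. the number of units with $s_i^0\ge(1+3\delta)\sigma$ is at least
$$\tfrac n2\,\psi\big((1+3\delta)y_*\big)\ge k_1e^{cy_*^2}.$$
By Lemmas D.1 and D.2, at most $m$ units have $s_i>\sigma+C$. Since $\sum_ia_i\le Cn$, at most $Cne^{-y_*^2}\le k_1$ units have $s_i<-y_*^2$.

Cover $[-y_*^2,\sigma+C]$ by $O(y_*^2)$ intervals of length $(\log2)/(1+\omega)$. Because $|w'|\le(1+\omega)w$, the function $w$ varies by at most a factor of two on each interval. By the pigeonhole principle, there are a set $K$ of size $k_1$ and a number $w_*>0$ such that
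$$s_i-s_i^0\le-2\delta\sigma,\qquad w_*\le w_i\le2w_*\qquad(i\in K).\tag{12}$$

**Step 3: Deleting a group.** For any $K$ of size $k_1$ and any $f\in\mathcal F$, put $z_K(f)=n^{-1}\sum_{i\notin K}f_iV_i$. Let $\beta_K(f)$ minimize
$$\bar L_n^{-K}(\cdot)-\langle z_K(f),\cdot\rangle\tag{13}$$
on $\mathbb B_r$. We claim that w.h.p.
$$\max_{|K|=k_1}\ \sup_{f\in\mathcal F}\big\|V_K\big(\beta_K(f)-\beta_0\big)\big\|\le2ry_*\sqrt{k_1}.\tag{14}$$

Let $\mathcal E_K$ be the event that $\bar L_n^{-K}$ is $\frac12$-strongly convex on $\mathbb B_r$ and that $\|V_{S'}\|\le C\sqrt p$ for every $S'$ disjoint from $K$ with $|S'|\le3k_0$. This event depends only on the units outside $K$. By (11) and Lemmas B.1(a) and B.2(c), all the $\mathcal E_K$ hold simultaneously w.h.p.

Fix $K$, and condition on the units outside $K$, assuming $\mathcal E_K$. The set $\mathcal U=\{\beta_K(f)-\beta_0:f\in\mathcal F\}$ is then fixed and has radius at most $r$. By strong convexity, it is a $2$-Lipschitz image of $z_K(\mathcal F)$.

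For $\xi\sim N(0,I_p)$, each $\|V_{S'}\xi\|$ has mean at most $C\sqrt{pk_0}$ and is $C\sqrt p$-Lipschitz in $\xi$. There are at most $e^{Ck_0y_*^2}$ sets $S'$. The Sudakov–Fernique inequality and Gaussian concentration give
$$\mathrm w(\mathcal U)\le\frac{C\sqrt{k_0}}p\,\mathbb E\max_{S'}\|V_{S'}\xi\|\le\frac{Ck_0y_*}{\sqrt p}=o\big(y_*\sqrt{k_1}\big),$$
where the last step uses (11).

Under the conditioning, $Z_K$ is still a standard Gaussian matrix, and $\|V_Ku\|=\|Z_Ku\|$. By Chevet's inequality, $\sup_{u\in\mathcal U}\|Z_Ku\|$ has mean $o(y_*\sqrt{k_1})$. This supremum is $r$-Lipschitz in $Z_K$. For large $n$, it therefore exceeds $2ry_*\sqrt{k_1}$ with probability at most $e^{-k_1y_*^2}$. The number of sets $K$ is at most
$$(en/k_1)^{k_1}\le e^{k_1(1+0.605y_*^2)}.$$
A union bound proves (14).

**Step 4: Contradiction.** Take $f$ from Step 1 and $K$ from Step 2, and put $s_i'=\beta_K(f)^\top V_i$. Since $\sum_iw_iV_i=0$,
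$$\nabla\bar L_n^{-K}(\beta)-z_K(f)=\frac1n\sum_{i\in K}w_iV_i.$$
The function (13) is convex on $\mathbb B_r$, it is minimized at $\beta_K(f)$, and $\beta\in\mathbb B_r$. Its gradient at $\beta$ thus has a nonnegative inner product with $\beta-\beta_K(f)$. That is,
$$\sum_{i\in K}w_i(s_i-s_i')\ge0.$$
However, (12), (14), and $4ry_*\le\delta\sigma$ imply
$$\sum_{i\in K}w_i(s_i-s_i')\le-2\delta\sigma w_*k_1+2w_*\sqrt{k_1}\cdot2ry_*\sqrt{k_1}\le-\delta\sigma w_*k_1<0.$$
This contradiction proves part (ii). ∎

### D.4 Proof of Corollary 3.4

A bounded gradient trajectory of a real analytic function converges to a stationary point (Łojasiewicz, 1984). By Theorem 3.3(ii), w.h.p. the Hessian of $L_n$ has a negative eigenvalue at every stationary point.

For an integer $R$, multiply $-\nabla L_n$ by a smooth, compactly supported cutoff that equals one on $\{\|\beta\|\le R+1\}$. The time-one map of the resulting flow is a diffeomorphism. Its derivative at each stationary point in $\{\|\beta\|\le R\}$ has an eigenvalue larger than one. For a diffeomorphism, the initial values whose orbits converge to such fixed points form a null set (Lee et al., 2019). Taking the union over $R$ proves the claim. ∎

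## E Proof of Theorem 4.1

**Growth of the loss.** The bracket in (1) is bounded for $s\ge0$, because it is the negative of the value at $1$ of a tangent to $G$ at a point of $(1,2]$. Hence $\ell(s)\sim-c_*s^q$ as $s\to\infty$. The loss is decreasing, and $\ell'(-s)/\ell'(s)=F(s)/F(-s)\to\infty$. Integrating gives
$$\ell(-s)/s^q\to\infty\quad(s\to\infty),\qquad\ell(s)\ge-C(1+|s|^q)\quad(s\in\mathbb R).\tag{15}$$
Uniformly over unit vectors, $P(v^\top V\le-1)\ge c$. Thus $\mathcal L(x,y)/\|(x,y)\|^q\to\infty$ as $\|(x,y)\|\to\infty$.

By (2), the conditional excess risk is nonnegative. Restricting its expectation to $|Z_1|,|Z_2|\le1$, where $Z_1,Z_2$ denote the first two coordinates of $Z$, shows that
$$\mathcal L(x,y)-\mathcal L(\rho,0)\ge c\big((x-\rho)^2+y^2\big)\tag{16}$$
on each bounded set. These two facts give $0<\mu_*<\infty$ when $q>2$.

**Contribution of large margins.** Put $\mu_n=p^{q/2}/n$. For a unit vector $u\in\mathbb R^{p-1}$, let $d_1\ge\cdots\ge d_n$ be the ordered values of $|u^\top N_i|$. On the event of Lemma B.1(a), we claim that for each fixed $\varepsilon\in(0,1]$,
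$$\sup_{\|u\|=1}\frac1n\sum_{k\le\varepsilon n}d_k^q\le(1+o(1))\mu_n+\Delta(\varepsilon)+o(1),\tag{17}$$
where $\Delta(\varepsilon)$ is finite and tends to zero with $\varepsilon$.

For $q\le2$, Jensen's inequality bounds the left side by $C(\kappa+\varepsilon\log(e/\varepsilon))^{q/2}$. For $q>2$, put $k_n=\lceil\log n\rceil$. Lemma B.1(a) gives
$$\sum_{k\le k_n}d_k^q\le\Big(\sum_{k\le k_n}d_k^2\Big)^{q/2}\le(\sqrt p+C\log n)^q,\qquad d_k^2\le C\Big(\frac pk+\log\frac{en}k\Big).$$
By the second bound, the terms with $k_n<k\le\varepsilon n$ contribute at most
$$C\mu_nk_n^{1-q/2}+C\int_0^\varepsilon\big(\log(e/z)\big)^{q/2}\,dz$$
to the average. This proves (17).

Write $\beta=(x,\beta_\perp)$ and $y=\|\beta_\perp\|$, so that $L(\beta)=\mathcal L(x,y)$. Taking $\varepsilon=1$ in (17), we obtain w.h.p.
$$P_n|\beta^\top V|^q\le C\big(\|\beta\|^q+\mu_ny^q\big)\qquad\text{for all }\beta.\tag{18}$$

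**Lower bound when $\mu<\infty$.** By (15), (18), and Lemma B.1(b), for large $t$ and all unit vectors $v$,
$$L_n(tv)\ge c\,\ell(-t)-C(1+t^q).$$
The right side tends to infinity. Thus, w.h.p., global minimizers exist and lie in a ball of fixed radius.

Fix any such ball and $\eta,\varepsilon>0$. For large $M$, Lemma B.1(b) shows that at most $\varepsilon n$ units have $|s_i|>M$, uniformly on the ball. Let $\chi:\mathbb R\to[0,1]$ be continuous and compactly supported, with $\chi=1$ on $[-M,M]$. For large $M$,
$$\ell(s)\ge\ell(s)\chi(s)-(c_*+\eta)|s|^q1\{|s|>M\}.$$
Apply Lemma B.1(c) to the first term. For the second term, use
$$|s_i|^q\le(1+\eta)|\beta_\perp^\top N_i|^q+C_\eta|xT_i|^q.$$
The part involving $N_i$ is bounded by (17). The part involving $T_i$ is at most $C_\eta\sqrt\varepsilon$ w.h.p., by the Cauchy–Schwarz inequality. Letting $n\to\infty$, $M\to\infty$, $\varepsilon\to0$, and $\eta\to0$, in that order, gives
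$$L_n(\beta)\ge\mathcal L(x,y)-c_*\mu y^q-o_p(1)\tag{19}$$
uniformly on the ball.

**Part (i).** The law of large numbers gives $L_n(\beta_0)=\mathcal L(\rho,0)+o_p(1)$. By (19) and the definition of $\mu_*$,
$$L_n(\beta)-L_n(\beta_0)\ge(1-\mu/\mu_*)\big(\mathcal L(x,y)-\mathcal L(\rho,0)\big)-o_p(1).$$
If $q\le2$, then $\mu=0$, and the first factor is read as one. Consistency follows from (16).

**Part (ii).** Here $p\to\infty$. For fixed $x$ and $y>0$, consider $\beta^\dagger=(x,\,yN_1/\|N_1\|)$. The margin of the first unit is $(1+o_p(1))y\sqrt p$. The other margins are independent copies of $xT+y\xi$. Therefore
$$L_n(\beta^\dagger)=\mathcal L(x,y)-(1+o_p(1))c_*\mu_ny^q+o_p(1).$$

If $\mu_*<\mu<\infty$, choose $(x,y)$ so that the limit is strictly less than $\mathcal L(\rho,0)$. By (19),
$$\inf_{\mathbb B_\varepsilon}L_n\ge\mathcal L(\rho,0)-c_*\mu\varepsilon^q-o_p(1).$$
For small $\varepsilon$, this exceeds $L_n(\beta^\dagger)$ w.h.p.

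If $\mu=\infty$, take $y=1$. By (15) and (18), $\inf_{\mathbb B_\varepsilon}L_n\ge-C-C\mu_n\varepsilon^q$ for $\varepsilon\le1$. For small $\varepsilon$, this again exceeds $L_n(\beta^\dagger)$ w.h.p. In both cases, $\mathbb B_\varepsilon$ contains no global minimizer. ∎
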